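# On the Regret of Decentralized Cooperative FTRL: A Tight Fourth Root and a Braess Paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decentralized cooperative follow-the-regularized-leader algorithm (DFTRL) of Yi and Vojnović for nonstochastic bandits on a communication graph. Its regret bound scales as the fourth root of the independence ratio of the graph, whereas pooling observations suggests a square root. We show that, for many arms and a long horizon, an oblivious adversary can force the fourth root, whatever constants multiply the learning rates. It is attained up to a constant on an explicit graph, and up to a logarithmic factor on almost all regular graphs. As a consequence, adding links can increase the regret by an unbounded factor. We also show that changing the Tsallis exponent restores the square root up to a logarithmic factor in the independence ratio.

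## 1 Introduction

Agents that face the same decision problem can learn faster by sharing what they observe. The simplest way to do so needs no coordination: each agent pools its neighbors' observations with its own and runs a standard learning algorithm on the result.

We examine this approach in the model of Cesa-Bianchi et al. (2019), where $N$ agents on a graph $G$ play the same $K$-armed nonstochastic bandit for $T$ rounds. Let $\alpha(G)$ be the independence number and put $\rho=\alpha(G)/N+1/K$. For unit delays, their Exp3-Coop algorithm has average regret $O(\sqrt{\rho KT\log K})$. Yi and Vojnović (2023) used Tsallis entropy to remove $\log K$ from the leading term. For edge delay $d$, their DFTRL algorithm has average regret
$$O\big(\rho^{1/4}\sqrt{KT}+\sqrt{dT\log K}\big).$$
They also gave a center-based algorithm, CFTRL, in which agents copy designated leaders. For large $K$ and $T$, it gives an agent of degree $m$ regret $O(\sqrt{KT/m})$.

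The fourth root looks like a by-product of the analysis. All agents estimate the same losses without bias and apply the same rule. The adversary can neither see their actions nor give them different losses. On disjoint cliques of equal size, the rate is indeed a square root.

We ask whether such an adversary can nevertheless drive neighbors so far apart that the fourth root is attained, and whether additional links can therefore hurt. The answer to both questions is yes.

### 1.1 Summary of our contributions

The table gives the worst-case average regret of DFTRL for large $K$ and $T$, with the best constants in its learning rates.

| Communication graph | Regret divided by $\sqrt{KT}$ |
|---|---|
| $m+1$ disjoint $m$-cliques and $m$ isolated agents | $O(m^{-1/2})$ |
| The same, with one suitable extra link per clique member | $\Theta(m^{-1/4})=\Theta(\rho^{1/4})$ |
| Random $m$-regular graph | $\Omega(m^{-1/4})$ and $O(m^{-1/4}\log^{1/4}m)$ |
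| Hypercube of dimension $m$ | $\Omega(m^{-1/4})$ |
| Complete bipartite graph $K_{m,m}$ | $\Theta(1)$ |

On any graph, an agent whose degree exceeds that of each of its neighbors has worst-case regret $\Omega(\sqrt{KT})$, as if it were alone.

On the positive side, a different Tsallis exponent gives average regret
$$O\big(\sqrt{\rho\log(12/\rho)KT}+\sqrt{dT\log K}\big)$$
for all $G,K,T,d$, with the same messages and no centers. This improves the bounds of both Exp3-Coop and DFTRL.

The lower bounds are our main contribution. They concern DFTRL with learning rates common to all agents, as it was proposed, and are not minimax bounds. The thresholds on $K$ and $T$ are not explicit.

### 1.2 Related work

Bar-On and Mansour (2019) introduced centers to this model to obtain individual guarantees. Yi and Vojnović (2023) asked whether some decentralized algorithm matches CFTRL. Our results rule out DFTRL, even on regular graphs. Qiu et al. (2026) obtain near-optimal rates in a related model with gossip. We know of no earlier lower bound for the loss caused by disagreement between neighbors running DFTRL or Exp3-Coop.

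The tuning of the Tsallis exponent in our upper bound is borrowed from Kwon and Perchet (2016) and Eldowa et al. (2023), who used it for sparse losses and feedback graphs. The hybrid regularizer is due to Zimmert and Seldin (2020).

The closest antecedent of our decoy arms is in Pogodin and Lattimore (2019), where estimation noise makes a single FTRL learner abandon the best arm with constant probability. Kuang and Wager (2021) and Lattimore (2026) use diffusions to analyze stochastic bandit algorithms. Liu et al. (2015) observed that extra communication rounds can increase regret in distributed stochastic bandits, through duplicated exploration.

### 1.3 Organization of the paper

Section 2 sets up the model. Section 3 defines the algorithms and gives the upper bound. Section 4 states the lower bounds and their key lemmas, and Section 5 concludes. The proofs are in the appendix.

## 2 Problem formulation

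The arms are $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. The agents are the vertices of an undirected graph $G=(\mathcal V,\mathcal E)$, and $\mathcal N(v)$ consists of $v$ and its neighbors. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance.

In round $t$, agent $v$ draws an arm $I_t(v)$ from a distribution $p_t^v$, independently of the other agents given the past. It reports the arm, its loss and $p^v_t$ to its neighbors, who receive the report $d\ge1$ rounds later. The individual and average regrets are
$$R_T^v=\mathbb E\sum_{t=1}^T\ell_t(I_t(v))-\min_{i}\sum_{t=1}^T\ell_t(i),\qquad R_T=\frac1N\sum_vR_T^v .$$

**Additional notation.** Let $\chi_t^v(i)$ indicate that some agent of $\mathcal N(v)$ plays $i$ in round $t$, and set
$$q_t^v(i)=1-\prod_{u\in\mathcal N(v)}(1-p_t^u(i)),\qquad \hat\ell_t^v(i)=\frac{\ell_t(i)\chi_t^v(i)}{q_t^v(i)} .$$
We write $\Psi$ for the standard normal distribution function.

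## 3 Algorithms and regret upper bounds

Fix $\beta\in[1/2,1)$, $\theta>0$ and $b\ge0$. Each agent plays the probability vector
$$p_t^v=\arg\min_{p}\Big\{\Big\langle p,\sum_{s<t-d}\hat\ell_s^v\Big\rangle+\sum_if_t(p_i)\Big\},\tag{1}$$
where
$$f_t(x)=-\frac{x^\beta}{\beta\eta}+\frac{x\log x}{\zeta_t},\qquad \eta=\sqrt{\frac\theta T},\qquad \frac1{\zeta_t}=\sqrt{\frac{bt}{\log K}} .$$
DFTRL is the case $\beta=1/2$. Its original tuning is $\theta=\Theta(\rho^{-1/2})$ and $b=d$.

**Theorem 3.1.** *With $b=d$,*
$$R_T\le\frac{K^{1-\beta}}{\beta\eta}+\frac{\eta T(K\rho)^\beta}{1-\beta}+3\sqrt{dT\log K}.$$
*If $\beta=1-1/\log(12/\rho)$ and $\eta$ equalizes the first two terms, then*
$$R_T\le5\sqrt{\rho\log(12/\rho)KT}+3\sqrt{dT\log K}.$$

For DFTRL, the first bound reads
$$R_T\le2\big(\theta^{-1/2}+\sqrt{\theta\rho}\big)\sqrt{KT}+3\sqrt{dT\log K}.\tag{2}$$
The theorem rests on a version of Lemma 3.2 of Yi and Vojnović (2023), for which we give a short direct proof.

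**Lemma 3.2.** *For every agent $v$,*
$$R_T^v\le\frac{K^{1-\beta}}{\beta\eta}+\frac{\log K}{\zeta_T}+\mathbb E\sum_{t,i}\frac{1/q_t^v(i)+d}{f_t''(p_t^v(i))}.$$

## 4 Regret lower bounds

In this section $\beta=1/2$. The phrase *for large $K$ and $T$* has the following meaning. For every $A\ge1$ there is $K_0(G,A)$ such that the statement holds for all $K\ge K_0$, $\theta\in(0,A]$, $b\in[0,A]$, $d\ge1$ and $T\ge T_0(G,K,\theta,b,d)$. The constants $c>0$ and $m_0$ are absolute.

### 4.1 The fourth root and its consequences

Let $G_m$ consist of $m+1$ disjoint cliques of size $m$ and $m$ further agents called *hubs*. Hub $k$ is linked to the $k$th member of every clique. This graph is connected, its degrees are $m$ and $m+1$, and $\alpha(G_m)/N=\Theta(1/m)$. Let $G_m^-$ be the graph obtained by deleting the links to the hubs.

**Theorem 4.1.** *Let $m\ge m_0$, and suppose that either*

- *(a) $G=G_m$ and $\mathcal V_*$ is the set of clique members; or*
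- *(b) $G$ is $m$-regular, any two agents have at most two common neighbors, and $\mathcal V_*$ is the set of agents lying on no triangle.*

*For large $K$ and $T$, there is a loss sequence on which every agent has nonnegative regret and every $v\in\mathcal V_*$ satisfies*
$$R_T^v\ge c\big(\theta^{-1/2}+\sqrt{\theta/m}\big)\sqrt{KT}\ge2c\,m^{-1/4}\sqrt{KT}.$$

Thus on $G_m$ the leading term of (2) is tight for every $\theta$.

**Corollary 4.2.** *Let $m\ge m_0$ and $A\ge\max\{m,d\}$. For large $K$ and $T$, the following hold for the worst-case average regret of DFTRL.*

1. *On $G_m$ it is $\Omega(m^{-1/4}\sqrt{KT})$ for every $(\theta,b)$, and this order is attained.*
2. *On $G_m^-$ it is at most $7\sqrt{KT/m}$ for $(\theta,b)=(m,d)$.*
3. *On a uniformly random $m$-regular graph, with probability tending to one as $N\to\infty$, it is $\Omega(m^{-1/4}\sqrt{KT})$ for every $(\theta,b)$. This order is attained up to a factor $O(\log^{1/4}m)$.*

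The first two items form a Braess paradox: adding links multiplies the regret by $\Omega(m^{1/4})$, even after retuning. No other set of added links is worse by more than a constant factor, because adding links cannot increase $\rho$.

**Theorem 4.3.** *Let $v$ be an agent, in any graph, whose degree exceeds that of each of its neighbors. For large $K$ and $T$, there is a loss sequence with*
$$R_T^v\ge c(\theta^{-1/2}+\theta^{1/2})\sqrt{KT}.$$
*On $K_{m,m}$ with $m\ge m_0$, one loss sequence gives this bound for all agents.*

### 4.2 Key lemmas

A large learning rate is safe when an agent's neighbors sample the arms that it cares about. If it has $n$ competitive arms that no neighbor samples, it pays about $\sqrt{\theta nT}$. We give each agent about $K/m$ such arms, with constant probability.

To do so, the adversary first lures most agents onto decoy arms. The remaining agents keep exploring, and their estimation noise spreads their preferences over many orders of magnitude. A lured agent with a single exploring neighbor inherits that neighbor's noise. When the decoys are withdrawn, adjacent agents prefer different arms.

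**The limit game.** Measure estimated losses in units of $1/\eta$ and time in units of $1/\eta^2$. The horizon becomes $\theta$. The entropy weight at time $s$ becomes $\kappa=\sqrt{bs/\log K}$, which is at most $1$ once $\log K\ge A^2$. For $x\in\mathbb R^K$, let
$$\Phi(x)=\min_p\Big\{\langle p,x\rangle-2\sum_i\sqrt{p_i}+\kappa\sum_ip_i\log p_i\Big\}.$$
The minimizer satisfies, for a unique multiplier $\mu$,
$$z_i:=x_i-\mu=p_i^{-1/2}+\kappa\log(1/p_i).\tag{3}$$
We call $z_i$ the *depth* of arm $i$.

The state of the game is an array $X=(X_i^v)$, initially zero. It determines $\Phi^v,p^v,\mu^v,z^v$ and $q^v$ for every agent. The adversary has two moves.

- A *shift* by $\delta\in[0,\infty)^K$ instantly adds $\delta$ to every $X^v$.
- In an *idle phase*, $X$ evolves as a continuous martingale with
$$d\langle X_i^u,X_j^v\rangle=\operatorname{Cov}(\chi_i^u/q_i^u,\chi_j^v/q_j^v)\,ds.$$
Here the indicators $\chi$ are those of one round played with the current distributions. This move corresponds to giving every arm loss $1$.

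A *plan* is a deterministic finite sequence of moves of total duration less than $\theta$.

**Lemma 4.4.** *Given a plan, let $\Delta^v$ be the expected decrease of $\mu^v$ during its last idle phase, or zero if there is none. Then $\Delta^v\ge0$. For all sufficiently large $T$, there is a loss sequence with $\eta R_T^v\ge\sqrt K-2+\Delta^v$ for all $v$.*

Let $L\ge1$ and $n\ge800K^{1/3}$. We say that $v$ is *$(n,L)$-exposed* if there are a set $\mathcal I$ of $n$ arms and a number $U$ such that
$$U\ge L\sqrt n,\qquad\log(1+2U/\sqrt n)\le L/1280,\tag{4}$$
and, for every $i\in\mathcal I$ and every neighbor $u$ of $v$,
$$z_i^v\le U,\qquad z_i^u\ge100\,U\sqrt{L\deg v}.\tag{5}$$

**Lemma 4.5.** *If $v$ is $(n,L)$-exposed, an idle phase of length $L$ decreases $\mu^v$ by at least $L\sqrt n/2560$ in expectation.*

Let $D\subsetneq\mathcal A$ contain $J\ge1$ arms, and let $\lambda\in\mathbb R$. The *decoy operation* of strength $H$ shifts the arms of $D$ by $H$, idles for time $1/H$, and shifts the other arms by $H-\lambda\sqrt H$. For independent standard normal variables $\xi_j^u$, define
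$$g_j^v=\frac1{|\mathcal N(v)|}\sum_{u\in\mathcal N(v)}\xi_j^u,\qquad S_{J,\lambda}=\{v:\lambda+g_j^v>0\text{ for all }j\in D\}.$$

**Lemma 4.6.** *Let $X$ be the state before the decoy operation, and let $X'$ be the state after it, minus $H-\lambda\sqrt H$ in every coordinate. As $H\to\infty$, $X_i'^v\to X_i^v$ in probability for $i\notin D$. Moreover, $(X_j'^v/\sqrt H)_{v,\,j\in D}$ converges in law to $(\lambda+g_j^v)$, independently of $X$.*

In this limit, agents in $S_{J,\lambda}$ ignore the decoys, and the other agents play nothing else.

Let $2\le\deg v\le m$. A set $S$ *separates* $v$ if $v$ has a neighbor $h$ such that

- (S1) $\mathcal N(v)\cap S=\mathcal N(h)\cap S=\{h\}$;
- (S2) $\mathcal N(v)\cap\mathcal N(h)=\{v,h\}$;
- (S3) at most $m$ members of $S$ lie within distance two of $v$.

**Lemma 4.7.** *There is an absolute constant $\tau_0$ with the following property. Fix $J$ and $\lambda$, and suppose that $\tau=\lfloor\theta/10^4\rfloor\ge\max\{\tau_0,\sqrt m\}$. For large $K$, there is a plan of duration at most $\tau+1$ after which each agent $v$ with $2\le\deg v\le m$ is $(\lceil K/(20m)\rceil,5000\tau)$-exposed with probability at least $\frac1{12}\mathbb P(S_{J,\lambda}\text{ separates }v)$.*

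Theorem 4.1 follows by choosing $J$ and $\lambda$ so that separation has constant probability. Theorem 4.3 needs only Lemmas 4.4–4.6.

## 5 Conclusion

The fourth root in the regret bound of DFTRL reflects how the algorithm behaves. Overlapping but unequal neighborhoods let an oblivious adversary turn estimation noise into lasting disagreement. Centers prevent this, and a larger Tsallis exponent limits its cost.

Three questions remain. The first is whether the factor $\sqrt{\log(12/\rho)}$ is necessary for every common regularizer. The second is how much agent-specific learning rates help. The third is which graph parameter determines the regret of DFTRL. Neither the degree nor the independence ratio suffices, since $G_m$ and disjoint $m$-cliques agree in both up to constant factors.

## Appendix

### A.1 Upper bounds

#### A.1.1 Proof of Lemma 3.2

We drop the index $v$. Let $\bar F_t(p)$ be $\sum_if_t(p_i)$ minus its minimum over the simplex. Both parts of the regularizer are minimized by the uniform distribution. Hence $\bar F_t$ is nondecreasing in $t$, and
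$$0\le\bar F_T\le \frac{K^{1-\beta}}{\beta\eta}+\frac{\log K}{\zeta_T}.$$

Define $\tilde p_t$ as in (1), but with the sum over all $s\le t$. The be-the-leader inequality gives, for every arm $i$,
$$\sum_t\langle\tilde p_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(i)+\max\bar F_T .$$

Put $\delta_t=\sum_{s=t-d}^t\hat\ell_s$, with $\hat\ell_s=0$ for $s\le0$. The optimality conditions give $f_t'(\tilde p_t(i))=f_t'(p_t(i))-\delta_t(i)+\nu$ for some $\nu$. We have $\nu\ge0$, because both vectors sum to one. Since $f_t'$ is concave,
$$p_t(i)-\tilde p_t(i)\le\delta_t(i)/f_t''(p_t(i)).$$

The vector $p_t$ is determined by the rounds before $t-d$. Also, $\hat\ell_s(i)$ has conditional mean $\ell_s(i)\le1$ and conditional second moment at most $1/q_s(i)$. Therefore
$$\mathbb E\langle p_t-\tilde p_t,\hat\ell_t\rangle\le\mathbb E\sum_i\frac{1/q_t(i)+d}{f_t''(p_t(i))}.$$
Summing over $t$ proves the lemma. ∎

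#### A.1.2 Proof of Theorem 3.1

Fix a round. From $\prod(1-x_u)\le1/(1+\sum x_u)$ we get
$$\frac1{q^v(i)}\le1+\frac1{\sum_{u\in\mathcal N(v)}p^u(i)}.\tag{6}$$
We also use the standard inequality $\sum_vp^v(i)/\sum_{u\in\mathcal N(v)}p^u(i)\le\alpha(G)$. To see it, give the agents independent exponential clocks of rates $p^v(i)$. Those that ring first in their own neighborhood form an independent set, whose expected size is the left side.

It follows that $\sum_{v,i}p^v(i)/q^v(i)\le NK\rho$. Since $p\le q$, Hölder's inequality gives
$$\sum_{v,i}\frac{p^{2-\beta}}q\le\sum_{v,i}p^{1-\beta}\Big(\frac pq\Big)^\beta\le N(K\rho)^\beta .$$

Now use Lemma 3.2, together with
$$\frac1{f_t''(x)}\le\min\Big\{\frac{\eta x^{2-\beta}}{1-\beta},\,\zeta_tx\Big\},\qquad \frac{\log K}{\zeta_T}+d\sum_t\zeta_t\le3\sqrt{dT\log K}.$$
This proves the first bound.

After balancing, its first two terms sum to $2\sqrt{\rho^\beta KT/(\beta(1-\beta))}$. As $\rho\le3/2$, the stated $\beta$ satisfies $\beta\ge1/2$ and $\rho^\beta\le e\rho$. The second bound follows from $2\sqrt{2e}<5$. ∎

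### A.2 Lower bounds

#### A.2.1 Auxiliary results

The *bracket rate* of a continuous process $Y$ is $d\langle Y\rangle/ds$, and its *volatility* is the square root of that rate. Besides elementary Itô calculus, we use the following result. Time may be included as a coordinate.

**Diffusion approximation** (Ethier and Kurtz, 1986, Chapter 7, Theorem 4.1). *Let $\mathsf a,\mathsf b$ be continuous covariance and drift coefficients on $\mathbb R^k$ with a well-posed martingale problem. Let $Y^n$ be locally square-integrable semimartingales whose initial laws converge. Suppose that, on bounded time intervals and up to the exit from any ball:*

- *the largest jumps of $Y^n$, of its compensator and of its predictable bracket tend to zero in $L^2$;*
- *the compensator and bracket differ from $\int\mathsf b(Y^n)ds$ and $\int\mathsf a(Y^n)ds$ by $o(1)$, uniformly in probability.*

*Then $Y^n$ converges in law to the corresponding diffusion.*

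From (3) and $\kappa\le1$, we have
$$p_i^{-1/2}\le z_i\le2p_i^{-1/2},\qquad 0\le z_i-\big(x_i-\min_jx_j\big)\le2\sqrt K,\qquad\Phi=\mu-\sum_i\sqrt{p_i}.\tag{7}$$
Also, $p_iz_i^2\to1$ as $z_i\to\infty$, uniformly in $\kappa$.

Let $q_i^{uv}$ be the probability that $i$ is played in $\mathcal N(u)\cap\mathcal N(v)$. Then
$$\frac{d\langle X_i^u,X_j^v\rangle}{ds}=\mathbb I\{i=j\}\frac{q_i^{uv}}{q_i^uq_i^v}-\varepsilon_{ij}^{uv},\qquad0\le\varepsilon_{ij}^{uv}\le1.\tag{8}$$
For $i=j$, this follows from $q_i^{uv}\le\mathbb E\chi_i^u\chi_i^v\le q_i^{uv}+q_i^uq_i^v$. For $i\ne j$, the indicators are negatively correlated because $1-p_i-p_j\le(1-p_i)(1-p_j)$, and nonnegative variables of mean one have covariance at least $-1$.

An idle phase solves
$$dX_i^v=\sum_I\sqrt{\mathbb P(I)}\,\big(\chi_i^v(I)/q_i^v-1\big)\,dW_I,$$
where $I$ ranges over action profiles and the $W_I$ are independent Brownian motions. The coefficients are locally Lipschitz in $X$. Their squares sum to $1/q_i^v-1\le(z_i^v)^2$, so they grow at most linearly by (7). The equation is therefore well posed, and $X$ is a square-integrable martingale.

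**Lemma A.1.** *During an idle phase, $-d\mu^v=dM^v+dB^v$, where $B^v$ is nondecreasing and $M^v$ is a martingale with bracket rate at most $9K^{1/3}$. Moreover, for every state at time $s_0$,*
$$\mathbb E\sup_{s_0\le s\le s_0+\epsilon}\big|\log z_i^v(s)-\log z_i^v(s_0)\big|\le C(K,A)\sqrt\epsilon.\tag{9}$$

*Proof.* Let $\gamma(p)=2p^{3/2}/(1+2\kappa\sqrt p)$. Then $\frac23p^{3/2}\le\gamma\le2p^{3/2}$ and $0\le\gamma'\le3\sqrt p$. By (3),
$$\partial_zp=-\gamma,\qquad\partial_z^2p=\gamma\gamma',\qquad\partial_\kappa p=\gamma\log(1/p).$$
The multiplier $\mu$ is smooth in $(\kappa,x)$ by the implicit function theorem. Put $\omega_i=\gamma(p_i)/\sum_j\gamma(p_j)$. Itô's formula applied to $\sum_ip_i=1$ gives the decomposition, with
$$dM=-\sum_i\omega_i\,dX_i,\qquad dB=\sum_i\omega_i\Big(\tfrac12\gamma'(p_i)\,d\langle z_i\rangle+\log(1/p_i)\,d\kappa\Big)\ge0.$$
By (8), $\|p\|_2\le\|p\|_{3/2}$ and $\sum_ip_i^{3/2}\ge K^{-1/2}$, the bracket rate of $M$ is at most
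$$\sum_i\frac{\omega_i^2}{p_i}\le\frac{9\sum_ip_i^2}{(\sum_ip_i^{3/2})^2}\le9K^{1/3}.$$

Hence $z_i$ has bracket rate at most $2/p_i+18K^{1/3}$. Since $\omega_i\le3\sqrt Kp_i^{3/2}$, we get $dB\le C(K)(ds+d\kappa)$. As $z_i\ge p_i^{-1/2}\ge1$, the process $\log z_i$ has bounded volatility, and its finite-variation part is dominated by $C(K)(ds+d\kappa)$. Doob's inequality and the $\frac12$-Hölder continuity of $\kappa$ give (9). ∎

#### A.2.2 Proof of Lemma 4.4

Lemma A.1 gives $\Delta^v\ge0$. Append to the plan a shift of all arms other than arm $1$ by a large number $\Lambda$. Convert the plan into losses as follows.

- An idle phase of length $s$ becomes $\lfloor s/\eta^2\rfloor$ rounds in which every loss is $1$.
- A shift by $\delta\neq0$ becomes $k=\lceil\|\delta\|_\infty/\eta\rceil$ rounds with loss vector $\delta/(\eta k)$.

For large $T$ this uses fewer than $T$ rounds. The remaining losses are zero.

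Let $X_t^{T,v}$ be $\eta\sum_{s<t}\hat\ell_s^v$, minus $\eta$ times the number of idle rounds before $t$ in every coordinate. Then $p_t^v$ is the minimizer in (3) for the state $X_{t-d}^{T,v}$ at time $\eta^2t$. Until $X^T$ leaves a fixed ball, all probabilities are bounded below. Its increments are then $O(\eta)$, and $X_t^T-X_{t-d}^T=O(d\eta)$.

In an idle round, the increment has conditional mean zero. Its conditional covariance is $\eta^2$ times the covariance rate of the limit game, up to $o(\eta^2)$. During a shift, the compensator moves linearly by $\delta$ and the martingale part has total variance $O(\eta)$. Applying the diffusion approximation phase by phase shows that $X^T$ converges in law to the limit game.

Idle rounds contribute no regret. During a shift, the quantity $\eta\sum_t\langle p_t^v,\ell_t\rangle$ is at most $\|\delta\|_\infty$. It converges in law to $\Phi(X^v+\delta)-\Phi(X^v)$, because $p=\nabla\Phi$. Comparing with arm $1$ gives
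$$\liminf_{T\to\infty}\eta R_T^v\ge\sum_{\text{shifts}}\big(\mathbb E[\text{increase of }\Phi^v]-\delta_1\big).$$

Initially $\Phi^v=-2\sqrt K$. As $\Lambda\to\infty$, its final value increases to $X_1^v-2$, whose mean is $\sum_{\text{shifts}}\delta_1-2$. By telescoping, the right side above tends to
$$2\sqrt K-2+\sum_{\text{idle phases}}\mathbb E[\text{decrease of }\Phi^v].$$
Each summand is nonnegative, since $\Phi$ is concave in $x$ and nonincreasing in $\kappa$. By (7), the last one is at least $\Delta^v-(\sqrt K-1)$. The total is thus at least $\sqrt K-1+\Delta^v$. Take $\Lambda$ large and then $T$ large. ∎

#### A.2.3 Proof of Lemma 4.5

Start the clock and $B^v$ at zero. The expected decrease of $\mu^v$ is $\mathbb EB_L^v$, and we may assume that it is at most $L\sqrt n\le U$. Put $U'=50U\sqrt{L\deg v}$. For $i\in\mathcal I$, let $\varsigma_i$ be the first time that $z_i^v\ge8U$, or that $z_i^u\le U'$ for some neighbor $u$.

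*The neighbors stay away from arm $i$.* The process $z_i^v$ is a nonnegative submartingale with final mean at most $2U$. So it reaches $8U$ with probability at most $1/4$.

Before $\varsigma_i$, each neighbor $u$ has $q_i^u\ge p_i^v\ge(8U)^{-2}$. The martingale part of $z_i^u$ therefore has bracket rate at most $128U^2+18K^{1/3}\le130U^2$, and its other part is nondecreasing. By Doob's inequality and a union bound, some $z_i^u$ falls by $U'$ by time $\min\{\varsigma_i,L\}$ with probability at most $130/2500$. Hence $\mathbb P(\varsigma_i>L)\ge1/2$.

*The estimate of arm $i$ is noisy.* Write $z=z_i^v$. Before $\varsigma_i$, (7) gives
$$q_i^v\le\frac4{z^2}+\frac4{2500U^2}\le\frac5{z^2}.$$
The bracket rate of $z$ is then at least
$$\tfrac12(z^2/5-1)-9K^{1/3}\ge z^2/10-10K^{1/3}.$$
Put $r=\sqrt n/2$, so that $r^2\ge200K^{1/3}$. If also $z\ge r$, this rate is at least $z^2/20\ge(z+r)^2/80$.

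*The multiplier must move.* An arm of depth less than $r$ has probability greater than $r^{-2}$, so there are at most $n/4$ such arms. At each time $s\le L$, the expected number of arms $i\in\mathcal I$ with $\varsigma_i>s$ and $z_i^v\ge r$ is therefore at least $n/4$. Itô's formula for $\sum_{i\in\mathcal I}\log(z_i^v+r)$ now yields
$$-n\log(1+U/r)\le\frac{n\,\mathbb EB_L^v}r-\frac12\cdot\frac1{80}\cdot\frac{nL}4 .$$
By (4), $\mathbb EB_L^v\ge rL/1280=L\sqrt n/2560$. ∎

#### A.2.4 Proof of Lemma 4.6

Condition on $X$. After the first shift, (7) shows that the decoys have depth $H+O(1)$ and the other arms have depth $O(1)$. By (9), all depths change by a factor $1+o(1)$ during the idle phase, in probability.

For $i\notin D$, the total bracket of $X_i^v$ therefore tends to zero. For $j\in D$, we have $H^2p_j^u\to1$ uniformly over the phase. By (8), the total bracket of $X_j^u/\sqrt H$ and $X_{j'}^v/\sqrt H$ tends to
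$$\mathbb I\{j=j'\}\,\frac{|\mathcal N(u)\cap\mathcal N(v)|}{|\mathcal N(u)|\,|\mathcal N(v)|}=\operatorname{Cov}(g_j^u,g_{j'}^v).$$
Rescale the phase to unit length and apply the diffusion approximation with constant coefficients. ∎

#### A.2.5 Proof of Lemma 4.7

Call arm $1$ the *anchor*, choose a set $D$ of $J$ other arms as decoys, and call the remaining arms *ordinary*. Fix one ordinary arm $j_*$, and put $Z=e^{2\tau}$. The plan is:

1. Shift all ordinary arms by $Z\sqrt K$.
2. Perform the decoy operation with $D$, $\lambda$ and strength $H$.
3. Idle for time $\tau$.
4. Shift $D$ by $H'$, and then perform the decoy operation with $\{j_*\}$, parameter $0$ and strength $H''$.

For each $K$, we choose $H$, $H'$ and $H''$ large, in this order. The integer $\tau$ takes finitely many values, and the limits below hold along any sequence of values of $b$ in $[0,A]$. The resulting threshold on $K$ is therefore uniform in $\theta$ and $b$.

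**Step 1: choosing $H$.** Measure time from the start of move 3, and let
$$S=\Big\{w:\min_{j\in D}X_j^w(0)>X_1^w(0)\Big\}.$$
By Lemma 4.6, $S$ converges in law to $S_{J,\lambda}$ as $H\to\infty$. We claim that the following hold with probability tending to one.

- (P1) At time $0$, $|X_i^w-X_1^w-Z\sqrt K|\le1$ for all agents $w$ and ordinary arms $i$.
- (P2) Throughout $[0,\tau]$, agents in $S$ put mass less than $K^{-3}$ on $D$, and the other agents put mass less than $K^{-3}$ outside $D$.
- (P3) If $v$ and $h$ satisfy (S1), then $|X_i^v-X_i^h|\le1$ at time $\tau$ for all $i\notin D$.
- (P4) If $\mathcal N(u)\cap S=\emptyset$, then $|X_i^u-X_j^u|\ge K$ at time $\tau$ for all distinct ordinary arms $i,j$.

Lemma 4.6 gives (P1). With (7), it also gives the initial depths in probability. For agents in $S$, decoys have depth of order $\sqrt H$ and other arms have bounded depth. For agents outside $S$, arms outside $D$ have depth of order $\sqrt H$. By (9), these orders persist throughout $[0,\tau]$. This proves (P2).

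For (P3), the initial difference tends to zero by Lemma 4.6. Its bracket rate is
$$\mathbb E\Big(\frac{\chi_i^v}{q_i^v}-\frac{\chi_i^h}{q_i^h}\Big)^2\le\frac{q_i^v+q_i^h-2p_i^h}{(p_i^h)^2}.$$
The numerator tends to zero by (S1), while the denominator stays bounded below in probability.

For (P4), the bracket rate of $X_i^u-X_j^u$ is $1/q_i^u+1/q_j^u+O(1)$, which is of order $H$. By (9), it varies by a factor $1+o(1)$ over the last $H^{-1/2}$ units of time. Given the earlier history, the increment over that interval is therefore asymptotically normal, with variance of order $\sqrt H$. This proves (P4).

Choose $H=H(K)$ so that (P1)–(P4) fail with probability at most $1/K$, and the law of $S$ is within $1/K$ of its limit. From now on $K\to\infty$. We condition on (P1) and on a value of $S$ that separates $v$ and has positive limiting probability. There are finitely many such cases. The conditioning event is determined at time $0$ and is symmetric in the ordinary arms.

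**Step 2: agents in $S$ keep most of their mass on the anchor.** For ordinary $i$, put $Y_i^w=X_i^w-X_1^w+5$. Let $\varsigma$ be the first time that (P2) fails, or that $p_1^w\le1/2$ for some $w\in S$.

Fix $w\in S$ and work before $\varsigma$. Then $1\le z_1<3$, so $z_i+2\le Y_i\le z_i+4$. Consequently $p_i\le100Y_i^{-2}$, and the volatility of $Y_i$ is at most $z_i+\sqrt2\le Y_i$. By Itô's formula, $e^{-k(k+1)s/2}Y_i^{-k}$ stopped at $\varsigma$ is a supermartingale for every $k>0$. In particular, the stopped process satisfies $\mathbb EY_i^{-k}=O(K^{-k/2})$.

By (8), the cross-bracket rates of distinct $Y_i,Y_j$ are $O(1)$. The martingale part of $e^{-3s}\sum_iY_i^{-2}$ thus has bracket rate
$$O\Big(\sum_iY_i^{-4}+\Big(\sum_iY_i^{-3}\Big)^2\Big),$$
whose mean is $O(1/K)$. The process starts below $Z^{-2}$ and has nonpositive drift. With probability tending to one, the ordinary arms therefore have total mass at most
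$$200e^{3\tau}Z^{-2}=200e^{-\tau}<1/4$$
up to time $\min\{\varsigma,\tau\}$. Together with (P2), this gives $\mathbb P(\varsigma\le\tau)\to0$.

**Step 3: the limit for one arm.** Let $S^+=\{w:\mathcal N(w)\cap S\ne\emptyset\}$. For independent Brownian motions $(W^a)_{a\in S}$, consider the system indexed by $w\in S^+$,
$$dy^w=(\sigma^w)^2\sum_{a\in\mathcal N(w)\cap S}\frac{dW^a}{y^a},\qquad\sigma^w=\Big(\sum_{a\in\mathcal N(w)\cap S}(y^a)^{-2}\Big)^{-1/2},\qquad y_0^w=Z.\tag{10}$$
The volatility of $y^w$ is $\sigma^w$, which is at most $y^a$ for each $a\in\mathcal N(w)\cap S$. The variables $(\log y^a)_{a\in S}$ solve a closed system with bounded smooth coefficients, and each has volatility at most $1$. So (10) is well posed, and every $y^w$ is a square-integrable martingale.

Fix two ordinary arms. For each, use the coordinates $\log(Y_i^a/\sqrt K)$ for $a\in S$ and $Y_i^w/\sqrt K$ for $w\in S^+\setminus S$. Before $\varsigma$, and on bounded sets of these coordinates, we have:

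- $p_i^a=(1+o(1))(Y_i^a)^{-2}$ for $a\in S$;
- $p_i^w\le K^{-3}$ for $w\notin S$;
- $q_1^w\ge1/2$ for $w\in S^+$.

By (8), the brackets of the martingales $Y/\sqrt K$ approach those of two independent copies of (10). Step 2 and the diffusion approximation give convergence in law to those copies.

The ordinary arms are exchangeable. By Chebyshev's inequality, the empirical distribution over $i$ of $(Y_i^w(\tau)/\sqrt K)_{w\in S^+}$ therefore converges weakly, in probability, to the law of $y_\tau$.

**Step 4: distance from the bottom of the support.** Let $\underline y^w\in[-\infty,\infty)$ be the essential infimum of $y_\tau^w$. We claim that
$$y_\tau^w-\underline y^w\ge\sigma_\tau^w\quad\text{almost surely}.\tag{11}$$

Assume that $\underline y^w$ is finite, and put $Q=(y^w-\underline y^w)/\sigma^w$. The martingale property gives $Q\ge0$ on $[0,\tau]$.

As a function of the $\log y^a$, the quantity $\log\sigma^w$ has bounded Hessian, and its gradient is a probability vector. It thus has bounded drift and volatility at most $1$. Since $\int dy^w/\sigma^w$ is a Brownian motion, Itô's formula shows that $Q$ has bounded drift and volatility between $1-|Q|$ and $2$ while $|Q|\le1$.

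Suppose that $Q_s<1-2\epsilon$ with positive probability, for some $s<\tau$ and $\epsilon\in(0,1/2)$. On $(-\epsilon,1-\epsilon)$ the volatility is at least $\epsilon$. Remove the drift by Girsanov's theorem and time-change to Brownian motion. This shows that $Q$ reaches $-\epsilon$ before time $\tau$ with positive probability, a contradiction. So $Q_s\ge1$ almost surely for every $s<\tau$, and (11) follows by continuity.

**Step 5: finding the arms.** Let $h$ be the neighbor of $v$ in (S1). Define $x<0$ by $\Psi(x)=1/(4m)$, and put $\Gamma=Ze^{x\sqrt\tau-\tau/2}$. Since $m\le\tau^2$, we have $|x|=O(\sqrt{\log\tau})$. Let $E$ be the event that
$$y_\tau^h<\Gamma e^{-\tau^{1/4}},\qquad y_\tau^a>\Gamma\ \text{ for all }a\in S\setminus\{h\}\text{ within distance two of }v.$$

By (S1), $dy^h=y^hdW^h$, and $y^h$ is independent of the other $y^a$ with $a\in S$. The first condition has probability $\Psi(x-\tau^{-1/4})$. This is at least $1/(8m)$ for large $\tau_0$, because $\Psi'(x)\le(1+|x|)\Psi(x)$.

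Each $\log(y_\tau^a/Z)$ is a Brownian motion with drift $-1/2$, evaluated at a random time at most $\tau$. By the strong Markov property, such a motion reaches $x\sqrt\tau-\tau/2$ by time $\tau$ with probability at most $2\Psi(x)=1/(2m)$. By (S3), the second condition holds with probability at least $1/2$. Hence $\mathbb P(E)\ge1/(16m)$.

Let $u\ne h$ be a neighbor of $v$ in $S^+$. By (S2), $h\notin\mathcal N(u)$. On $E$, (S3) and (11) then give
$$y_\tau^u-\underline y^u\ge\sigma_\tau^u>\Gamma/\sqrt m.$$
We can thus choose finite numbers $c^u>\underline y^u$ such that
$$E'=E\cap\{y_\tau^u-c^u>\Gamma/\sqrt m\text{ for all such }u\}$$
has probability greater than $1/(18m)$.

The conditions defining $E'$ are open. By Step 3, with probability tending to one, at least $K/(19m)$ ordinary arms satisfy them. Likewise, for each such $u$, a positive fraction of ordinary arms $j$ have $Y_j^u(\tau)<c^u\sqrt K$. Every arm $i$ satisfying the conditions of $E'$ then obeys
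$$X_i^u-\min_{j\text{ ordinary},\ j\ne j_*}X_j^u>\Gamma\sqrt{K/m}.\tag{12}$$

For a neighbor $u\notin S^+$ and large $K$, (P4) gives (12) for all but one of the ordinary arms other than $j_*$. Discard these exceptions and $j_*$. We obtain a set $\mathcal I$ of $n=\lceil K/(20m)\rceil$ arms, each satisfying (12) for every neighbor $u\ne h$, as well as $Y_i^h<\Gamma e^{-\tau^{1/4}}\sqrt K$.

**Step 6: withdrawing the decoys and silencing $h$.** Choose $H'$ so that, with probability at least $1-1/K$, the arms of $D$ then have the largest coordinates for every agent. Apply Lemma 4.6 to the last decoy operation, with $H''$ large.

By (S2), the correlation of $g^h$ and $g^v$ is at most $2/\sqrt6$. Hence
$$\mathbb P(g^h<0<g^v)\ge\frac{\arccos(2/\sqrt6)}{2\pi}>\frac1{11}.$$
With conditional probability at least $1/11-o(1)$, the coordinate of $j_*$ is therefore arbitrarily far below the others for $h$, and arbitrarily far above them for $v$. Differences between the other coordinates change by arbitrarily little. On this event, for $i\in\mathcal I$:

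- the depth $z_i^h$ is as large as we wish;
- every other neighbor $u$ has $z_i^u\ge\Gamma\sqrt{K/m}$, by (7) and (12);
- by (7), (P3) and the positivity of all $Y_j^h$,
$$z_i^v\le Y_i^h(\tau)+3+2\sqrt K\le U:=2\Gamma e^{-\tau^{1/4}}\sqrt K.$$

It remains to check the constants, with $L=5000\tau$. As $\tau\to\infty$, uniformly in $m\le\tau^2$, we have $U/\sqrt n=e^{(3/2+o(1))\tau}$. This gives (4) for large $\tau_0$. Also, for large $\tau_0$,
$$\frac{\Gamma\sqrt{K/m}}U=\frac{e^{\tau^{1/4}}}{2\sqrt m}\ge100\sqrt{Lm},$$
which gives (5). Summing over the separating values of $S$ proves the lemma. ∎

#### A.2.6 Proof of Theorem 4.1

We first choose $J$ and $\lambda$ so that each $v\in\mathcal V_*$ is separated with probability at least $1/30$.

*Case (a).* On any graph, fix an integer $k\ge1$ and take $\lambda=\sqrt{2\log J/(k-1/2)}$. Then
$$\mathbb P(g_j^w\le-\lambda)=J^{-|\mathcal N(w)|/(k-1/2)+o(1)}.$$
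As $J\to\infty$, independence over $j$ gives
$$\mathbb P\big(S_{J,\lambda}=\{w:|\mathcal N(w)|\ge k\}\big)\to1.\tag{13}$$
On $G_m$ with $k=m+2$, this is the set of hubs, which separates every clique member.

*Case (b).* Take $J=1$, and choose $\lambda$ so that each agent lies in $S=S_{1,\lambda}$ with probability $\epsilon=1/(20m)$. Write $\epsilon=\Psi(-t)$, so that $t=\Theta(\sqrt{\log m})$. Distinct variables $g^u,g^w$ have correlation in $[0,4/m]$. Conditioning on $g^u$ gives
$$\mathbb P(u,w\in S)\le\Psi(-3t)+\epsilon\,\Psi(-t+12t/m)=(1+o(1))\epsilon^2,$$
which is at most $2\epsilon^2$ for $m\ge m_0$.

Condition on $h\in S$, for a neighbor $h$ of $v$. Then (S1) fails with probability at most $2m\cdot2\epsilon=1/5$. By Markov's inequality, (S3) fails with probability at most $m^2\cdot2\epsilon/m=1/10$. Condition (S2) holds because $v$ lies on no triangle. The separation events for different $h$ are disjoint, so their total probability is at least $0.7m\epsilon>1/30$.

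Now let $\tau=\lfloor\theta/10^4\rfloor$. If $\tau\ge\max\{\tau_0,\sqrt m\}$, follow the plan of Lemma 4.7 by an idle phase of length $5000\tau$. The total duration is less than $\theta$. In that phase, the conditional expected decrease of $\mu^v$ is always nonnegative by Lemma A.1. Lemmas 4.4 and 4.5 give
$$\eta R_T^v\ge\sqrt K-2+\frac1{360}\cdot\frac{5000\tau}{2560}\sqrt{\frac K{20m}}\ge c\big(\sqrt K+\theta\sqrt{K/m}\big).$$

Otherwise $\theta=O(\sqrt m)$, and the empty plan gives the same final inequality, with a smaller $c$ if necessary. In both cases, Lemma 4.4 shows that all regrets are nonnegative. Divide by $\eta=\sqrt{\theta/T}$. ∎

#### A.2.7 Proof of Corollary 4.2

Clique members make up more than half of $G_m$, and $\rho\le3/m$ for $K\ge m$. Item 1 follows from Theorem 4.1(a) and from (2) with $\theta=\sqrt m$.

On $G_m^-$, the members of a component of size $k\in\{1,m\}$ have identical estimates, and hence identical distributions. By (6), $1/q\le1+1/(kp)$. Lemma 3.2 bounds each of their regrets by
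$$\frac{2\sqrt K}\eta+2\eta T\Big(1+\frac{\sqrt K}k\Big)+3\sqrt{dT\log K}.$$
The average of $1/k$ over agents is at most $2/m$. With $\theta=m$,
$$R_T\le6\sqrt{KT/m}+2\sqrt{mT}+3\sqrt{dT\log K},$$
which gives item 2 for large $K$.

For fixed $m$, a random $m$-regular graph has the following properties with probability tending to one. No two vertices have three common neighbors, and only $o(N)$ vertices lie on triangles (Wormald, 1999). Also, $\alpha(G)/N=O((\log m)/m)$ (Bollobás, 1981). Item 3 follows from Theorem 4.1(b) and from (2) with $\theta=\sqrt{m/\log m}$. ∎

#### A.2.8 Proof of Theorem 4.3

We choose $J$ and $\lambda$ so that $\mathbb P(S_{J,\lambda}\cap\mathcal N(v)=\{v\})\ge1/5$. If the degree of $v$ exceeds that of each neighbor, use (13) with $k=|\mathcal N(v)|$.

On $K_{m,m}$, take $J=1$ and $\lambda=0$. The sums of the $\xi^u$ over the two sides are independent normal variables of variance $m$, while $\max_u|\xi^u|=o(\sqrt m)$ in probability. The probability in question therefore tends to $1/4$ as $m\to\infty$, for every $v$.

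Perform the decoy operation from the initial state, with $H$ large. By Lemma 4.6 and (7), with probability at least $1/6$, all $n=K-J$ arms outside $D$ have depth at most $2\sqrt K+1$ for $v$ and arbitrarily large depth for its neighbors.

If $\theta$ exceeds a suitable absolute constant, then on this event $v$ is $(n,L)$-exposed, with $L=\theta/2$ and $U=L\sqrt n$. Append an idle phase of length $L$. Lemmas 4.4 and 4.5 give
$$\eta R_T^v\ge c(1+\theta)\sqrt K.$$
For smaller $\theta$, the empty plan gives the same inequality. Dividing by $\eta$ proves the theorem. ∎
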